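# Sharp Batch Size Laws for Tropical Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Tropical descent, the steepest descent method of Talbut and Monod for the tropical norm, can be run on random batches of $B$ data points. We determine its worst-case limiting accuracy on $\mathbb R^N/\mathbb R\mathbf 1$, $N\ge3$, under standard predetermined diminishing step sizes. For the $p$-th power mean of tropical distances, and data with a compactly supported Lipschitz density, the worst-case ratio of the limiting value to the optimum is $1+\Theta((N/B)^{1/p})$, uniformly in $N$, $B$ and $p\ge1$. This covers Fermat–Weber points and Fréchet means. The lower bound holds from every initial point, and also for finite datasets. Full gradients do not remove the error for Fréchet means: for $N\ge4$ and $K\ge16N$ generic data points, the worst-case ratio over datasets and initial points is $1+\Theta(\sqrt{N/K})$. Tropical linear regression behaves differently. On every dataset, almost surely some limit point fits at least a fraction $N^{-1/B}$ of the data within the optimal error, and this fraction is best possible.

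**Keywords:** tropical descent; stochastic gradient methods; Fermat–Weber points; Fréchet means; tropical linear regression.

## 1 Introduction

Phylogenetic trees embed in the tropical projective torus (Speyer and Sturmfels, 2004), where many statistics are defined by optimization problems. To compute them, Talbut and Monod (2024) introduced *tropical descent*, which raises every coordinate with a negative partial derivative by the same amount. Assuming nonvanishing gradients, they proved that it approaches the tropical convex hull of the data and solves 1-sample location problems.

Their experiments suggest that the method reaches global minima far more generally. However, its stochastic version, TSGD, beats classical stochastic gradient descent on tropical linear regression and loses to it on centrality statistics. They ask how far global solvability extends, and what guarantees the stochastic methods have as the dimension varies.

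We give matching upper and lower bounds for these benchmark problems. We allow batches of any size $B$, so that TSGD is the case $B=1$. For small $\varepsilon$ and the step sizes of Definition 3, the following batch sizes are necessary and sufficient in the worst case.

| Problem | Data | Goal | Batch size |
|---|---|---|---|
| Fermat–Weber point | compactly supported Lipschitz density | limiting relative error $\varepsilon$ | $\Theta(N/\varepsilon)$ |
| Fréchet mean | compactly supported Lipschitz density | limiting relative error $\varepsilon$ | $\Theta(N/\varepsilon^2)$ |
| Linear regression | any dataset | some limit point fits all but a fraction $\varepsilon$ within the optimal error | $\log N/\log\frac1{1-\varepsilon}$ |

We also show that global solvability fails for Fréchet means under the original deterministic algorithm. It fails on an open set of datasets and initial points, by a factor whose order is sharp for generic data.

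A tropical descent direction depends only on signs, so the closest related work concerns sign gradient methods. Bernstein et al. (2018) bound their error on smooth objectives by the standard deviations of the gradient coordinates. Karimireddy et al. (2019) give convex examples on which they fail, with and without noise. Safaryan and Richtárik (2021) use normal approximation to bound the probability of a correct sign, and Li et al. (2026) study the implicit bias of mini-batch steepest descent. These works do not give approximation ratios for the problems considered here. Variance alone does not explain our rates: for Fermat–Weber points it suggests an error of $\sqrt{N/B}$, whereas the true order is $N/B$.

Section 2 fixes the problems and the algorithm. Section 3 treats centrality statistics, Section 4 treats linear regression, and Section 5 discusses what remains open.

## 2 Background and Preliminaries

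### 2.1 Tropical Geometry

Throughout, $N\ge3$. For Euclidean notions we identify $\mathbb R^N/\mathbb R\mathbf 1$ with $\mathcal H=\{y:\sum_i y_i=0\}$. The tropical norm and its asymmetric counterpart are
$$\|y\|=\max y-\min y,\qquad \|y\|_\triangle=\sum_i y_i-N\min y .$$
Writing $|\cdot|_1$ and $|\cdot|_2$ for the usual norms, we have
$$\|y\|\le\|y\|_\triangle\le(N-1)\|y\|,\qquad \langle g,y\rangle\le\tfrac12|g|_1\|y\|\quad(g\in\mathcal H).\tag{1}$$
Let $i(y)$ and $j(y)$ index a smallest and a largest coordinate of $y$, with ties broken by a fixed rule.

### 2.2 Tropical Location Problems

Let $\mu$ be a probability measure supported in $\{\|x\|\le R\}$. A dataset, in which repetitions are allowed, is identified with its empirical measure. For an objective $f$, we write $t^*$ for a minimizer and $f^*=f(t^*)$.

**Definition 1 (Center Problem).** For $1\le p<\infty$, the *$p$-center problem* is to minimize $f(t)=(\mathbb E\|t-x\|^p)^{1/p}$, where $x\sim\mu$. Its solutions are Fermat–Weber points for $p=1$ (Lin and Yoshida, 2018) and Fréchet means for $p=2$.

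A subgradient of $\|y\|^p/p$ is
$$\xi(y)=\|y\|^{p-1}(e_{j(y)}-e_{i(y)}),\qquad \xi(0)=0.$$
We have $\langle\xi(t-x),t-t^*\rangle\ge\|t-x\|^p-\|t-x\|^{p-1}\|t^*-x\|$. The inequalities of Hölder and Minkowski therefore give
$$\mathbb E\langle\xi(t-x),t-t^*\rangle\ge f(t)^{p-1}(f(t)-f^*),\tag{2}$$
$$f(t)-f^*\le\|t-t^*\|\le f(t)+f^*.\tag{3}$$

**Definition 2 (Minimax Problem).** Given $x_1,\dots,x_K$, minimize $f=\max_k h_k$, where
$$h_k(t)=\gamma\big(t-x_k-\min(t-x_k)\mathbf 1\big).$$
For *tropical linear regression* (Akian et al., 2023), $\gamma$ returns the second smallest coordinate. For the *$\infty$-Wasserstein projection*, $\gamma(y)=\max_l\min_{i\in J_l}y_i$ for a partition $(J_l)$ with at least two parts.

Both functions $\gamma$ are nondecreasing and satisfy $\gamma(y+s\mathbf 1)=\gamma(y)+s$. A minimizer exists by Comăneci (2024). Away from ties, the gradient of $h_k$ has exactly one negative coordinate, namely $i(t-x_k)$.

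### 2.3 Mini-Batch Tropical Descent

**Definition 3 (Mini-Batch Tropical Descent).** At step $m$, draw $B$ fresh independent samples from $\mu$ and set $t_m=t_{m-1}+a_md_m$, with $d_m$ as follows.

- For a center problem, let $g=\sum_{b\le B}\xi(t_{m-1}-x_b)$ and $d_{mi}=\mathbf 1_{g_i<0}$.
- For a minimax problem, let $x_k$ be a sample of largest loss in the batch and $d_m=e_{i(t_{m-1}-x_k)}$.

The step sizes are *admissible*: they are predetermined and positive, $a_m\log m\to0$, and $s_n=\sum_{m\le n}a_m\to\infty$.

This is the min-tropical descent direction of the batch objective. The step rule used for TSGD by Talbut and Monod reduces to a constant multiple of $m^{-1/2}$, which is admissible. Their max-tropical convention is equivalent under negation.

**Lemma 4.** *The iterates satisfy $\|t_m\|\le\max(\|t_{m-1}\|,R+a_m)$, and they eventually stay in the ball $\mathcal B=\{\|t\|\le2R+1\}$.*

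*Proof.* A raised coordinate has the form $i=i(t-x)$, so $t_i\le\min t+R$. This proves the inequality. If $\|t\|>2R$, no index is both a minimizing index for one sample and a maximizing index for another, so some coordinate is raised. Hence, while $t\notin\mathcal B$ and $a_m\le1$, the coordinate sum grows by at least $a_m$ and $\max t$ stays fixed. This cannot continue forever. ∎

The next lemma is standard in stochastic approximation (Benaïm, 1999).

**Lemma 5.** *Let $(\zeta_m)$ be uniformly bounded martingale differences. The following hold almost surely.*

*(a) For every $\tau$, the maximum of $|\sum_{l=m+1}^na_l\zeta_l|$ over $n$ with $s_n-s_m\le\tau$ tends to $0$ as $m\to\infty$. Moreover, for every $\varepsilon>0$, all large $m$ and all $n>m$, this absolute value is at most $\varepsilon(1+s_n-s_m)$.*

*(b) Suppose $0\le V_m\le V_{m-1}+a_m(\beta_m+\zeta_m)$ with $(\beta_m)$ bounded. If $\beta_m\le-\delta<0$ for all large $m$ with $V_{m-1}>v$, then $\limsup V_m\le v$.*

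*Proof.* Suppose $|\zeta_l|\le L$. By the maximal Azuma inequality, the maximum in (a) exceeds $\varepsilon$ with probability at most $2\exp(-\varepsilon^2/(2L^2\tau\sup_{l>m}a_l))$. This is summable in $m$, so Borel–Cantelli applies. The second assertion follows by cutting the sum into blocks of total step size between $1/2$ and $1$, and one shorter block.

For (b), take $\varepsilon<\delta$. If $m$ is large and $V_m,\dots,V_{n-1}>v$, then $V_n\le V_m+\varepsilon-(\delta-\varepsilon)(s_n-s_m)$. Thus every excursion above $v$ ends. A late excursion starts at height $v+O(a_m)$ and rises by at most $\varepsilon$. ∎

## 3 Centrality Statistics

### 3.1 Motivating Example

A batch of size one hides the choice of loss from the algorithm. TSGD therefore always computes the same statistic, the tropical median of Comăneci and Joswig (2024).

**Proposition 6.** *Let $B=1$. For any center or minimax problem, the iterates converge almost surely to the set $\mathcal M$ of minimizers of $\Psi(t)=\mathbb E\|t-x\|_\triangle$. For the Fermat–Weber problem, $\limsup f(t_m)\le(N-1)f^*$, and the factor $N-1$ is best possible.*

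*Proof.* At $t$, the sample $x$ gives the direction $d=e_{i(t-x)}$, except that $d=0$ is possible when $t=x$. In both cases, for $t,z\in\mathcal H$,
$$N\langle t-z,d\rangle\le\|z-x\|_\triangle-\|t-x\|_\triangle.$$
Let $V_m$ be half the squared Euclidean distance from $t_m$ to $\mathcal M$, and take $z\in\mathcal M$ nearest to $t_{m-1}$. Lemma 5(b) applies for every $v>0$, with $\beta_m\le(\min\Psi-\Psi(t_{m-1}))/N+a_m/2$. This proves convergence, and (1) gives the factor $N-1$.

For sharpness, put rational mass $w>1/N$ at $e_1$ and mass $1-w$ at $0$. Since $\|e_1+y\|_\triangle\ge1-\|y\|_\triangle/(N-1)$, we have $\mathcal M=\{e_1\}$. The ratio $f(e_1)/f(0)=(1-w)/w$ tends to $N-1$ as $w\downarrow1/N$. ∎

For larger batches we work directly with the expected direction.

### 3.2 Rest Points

**Definition 7 (Drift and Rest Points).** The *drift* of a center problem is the vector $F(t)$ with
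$$F_i(t)=\mathbb P\Big(\sum_{b\le B}\xi_i(t-x_b)<0\Big).$$
A point $z$ is a *rest point of speed $\theta$* if $F(z)=\theta\mathbf 1$. We call $\mu$ *regular* if it has a compactly supported Lipschitz density on $\mathcal H$.

The drift is monotone for every $p$ and $B$. Part (c) below is a Collatz–Wielandt comparison, as in Gaubert and Gunawardena (2004).

**Lemma 8.** *(a) If $t'_i=t_i$ and $t'_k>t_k$ for all $k\ne i$, then $F_i(t')\ge F_i(t)$.*

*(b) If $\mu$ is regular, then $F$ is Lipschitz, and (a) holds with $t'_k\ge t_k$.*

*(c) If $\mu$ is regular, the speed of every rest point is at least $\min_iF_i(y)$, for every $y$.*

*Proof.* Put $y=t-x$ and $y'=t'-x$. If $\xi_i(y)<0$, then $i$ is the unique minimizing index of $y'$, and $\|y'\|\ge\|y\|$. If $\xi_i(y')>0$, then $i$ is the unique maximizing index of $y$, and $\|y\|\ge\|y'\|$. Otherwise $\xi_i(y')\le0\le\xi_i(y)$. In all cases $\xi_i(y')\le\xi_i(y)$, which proves (a).

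For (b), the joint density of $(t-x_1,\dots,t-x_B)$ is a Lipschitz function of $t$ in $L^1$. The extension of (a) follows by continuity.

For (c), choose representatives of the rest point $z$ and of $y$ with $z\ge y$ and $z_i=y_i$ for some $i$. Then $F_i(z)\ge F_i(y)$. ∎

We use Theorem 1 of Cominetti et al. (2014). It states that if $T$ is a nonexpansive self-map of a convex subset $C$ of a normed space, and $y_l=(1-\alpha_l)y_{l-1}+\alpha_lTy_{l-1}$ with $y_0\in C$ and $\alpha_l\in[0,1]$, then
$$\|y_n-Ty_n\|\le\operatorname{diam}(C)\Big(\pi\sum_{l\le n}\alpha_l(1-\alpha_l)\Big)^{-1/2}.\tag{4}$$

**Proposition 9.** *Let $\mu$ be regular.*

*(a) Almost surely, every limit point of $(t_m)$ is a rest point.*

*(b) Fix $\varepsilon>0$, and let $\mu_K$ be the empirical measure of the first $K$ terms of an independent sample from $\mu$. Almost surely, the following holds for all large $K$. For every initial point and admissible step sequence, the limit points of the algorithm run on $\mu_K$ almost surely lie within $\varepsilon$ of rest points of $\mu$.*

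*Proof.* Let $L\ge1$ be a Lipschitz constant for every $F_i$. By Lemma 8, $T=\mathrm{id}+F/L$ preserves the coordinatewise order. It also commutes with adding constants, so it is nonexpansive for $\|\cdot\|$ (Crandall and Tartar, 1980). As in Lemma 4, it maps $\mathcal B$ into itself.

Suppose the algorithm has drift $\tilde F$, with $\|\tilde F-F\|\le\delta$ on $\mathcal B$. Fix $\tau\ge2$. For large $n$, choose $m$ with $\tau-1\le s_n-s_m\le\tau$. Define $y_m=t_m$ and $y_l=y_{l-1}+a_lF(y_{l-1})$ for $l>m$. Applying (4) with $\alpha_l=La_l\le1/2$ gives $\|F(y_n)\|\le C'/\sqrt{\tau-1}$, where $C'$ depends only on $L$ and $R$.

The discrete Gronwall inequality and Lemma 5(a) give
$$\|t_n-y_n\|\le e^{2L\tau}\max_{m<r\le n}\Big\|\sum_{l=m+1}^ra_l\big(d_l-F(t_{l-1})\big)\Big\|\le e^{2L\tau}(\tau\delta+o(1)).$$
Consequently
$$\limsup_n\|F(t_n)\|\le C'/\sqrt{\tau-1}+2L\tau e^{2L\tau}\delta.$$
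Taking $\delta=0$ and $\tau\to\infty$ proves (a).

By compactness, (b) follows once the empirical drift converges to $F$ uniformly on $\mathcal B$. It converges at every rational point, by the strong law for bounded V-statistics. Given $t$ and $i$, normalize $t_i=0$ and round the other coordinates strictly down, and strictly up, to a fine rational grid. By Lemma 8(a), the $i$-th empirical drift at $t$ lies between its values at these two points. Only finitely many grid points occur and $F$ is Lipschitz, so the convergence is uniform. ∎

### 3.3 Convergence Guarantees

Tropical descent responds to medians of gradient coordinates, whereas optimality depends on their means. The asymptotic gap between the mean and median of a sum is classical (Hall, 1980). We need a nonasymptotic form, which follows from truncation and the Berry–Esseen theorem.

**Lemma 10.** *Let $X_1,\dots,X_B$ be bounded, independent and identically distributed, with sum $\Sigma$, and let $\Lambda=\mathbb E\max_b|X_b|$. Each of the events $\Sigma\le\mathbb E\Sigma+200\Lambda$ and $\Sigma\ge\mathbb E\Sigma-200\Lambda$ has probability greater than $1/2$.*

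*Proof.* By symmetry we treat the first event, and we may assume $w=2\Lambda>0$. Let $r=\mathbb P(|X_1|>w)$. Markov's inequality gives $(1-r)^B\ge1/2$, so $Br\le1$. Considering outcomes with exactly one large term gives
$$B\,\mathbb E[|X_1|;|X_1|>w]\le\Lambda/(1-r)^{B-1}\le w.$$

Let $\nu$ and $\sigma^2/B$ be the mean and variance of $X_1$ given $|X_1|\le w$. Then $|\nu|\le w$ and $\sigma^2\le Bw^2$. With $J=\{b:|X_b|>w\}$, write
$$\Sigma-\mathbb E\Sigma=Y+\sum_{b\notin J}(X_b-\nu).$$
Here $Y$ is $\sum_{b\in J}(X_b-\nu)$ minus its mean, so $\mathbb E|Y|\le4w$. If $\sigma\le25w$, then $\mathbb E|\Sigma-\mathbb E\Sigma|\le29w$, and Markov's inequality finishes the proof.

Suppose $\sigma>25w$, and condition on $J$ and $(X_b)_{b\in J}$. If $|J|\le B/2$, the last sum has independent centered terms bounded by $2w$, and its variance $\sigma_J^2$ lies in $[\sigma^2/2,\sigma^2]$. Let $\Phi$ be the standard normal distribution function. By Berry–Esseen, the conditional probability that $\Sigma-\mathbb E\Sigma\le25w$ is at least
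$$\Phi\Big(\frac{25w-Y}{\sigma_J}\Big)-\frac{2w}{\sigma_J}\ge\frac12+\frac{25w}{3\sigma}-\frac{|Y|}\sigma-\frac{3w}\sigma.$$
Here we used $\Phi(x)\ge\frac12+\frac x3$ on $[0,1]$. The right side is at most $1$, and $\mathbb P(|J|>B/2)\le2/B\le w/\sigma$. The unconditional probability is therefore at least $\frac12+(\frac{25}3-8)\frac w\sigma>\frac12$. ∎

In this subsection and the next, put
$$\eta=(N/B)^{1/p},\qquad\lambda=\min(1,B/N).$$
We repeatedly use $1-(1-r)^B\ge\frac12\min(1,Br)$ for $r\in[0,1]$.

**Theorem 11.** *There is an absolute constant $C$ such that, for all $N\ge3$, $B\ge1$, $p\ge1$, every regular $\mu$, every initial point and all admissible step sizes, almost surely*
$$\limsup_mf(t_m)\le\big(1+C(N/B)^{1/p}\big)f^*.$$

*Proof.* By Proposition 9, it suffices to bound $f(z)$ at a rest point $z$ of speed $\theta$. Let $g=\sum_b\xi(z-x_b)$.

**Claim 12.** *We have $f(z)-f^*\le400\eta\|z-t^*\|$.*

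*Proof.* Put $\Lambda_i=\mathbb E\max_b|\xi_i(z-x_b)|$. If $\theta\le1/2$, Lemma 10 gives $\mathbb Eg_i\ge-200\Lambda_i$ for all $i$. If $\theta>1/2$, it gives $\mathbb Eg_i\le200\Lambda_i$ for all $i$. Since $\sum_ig_i=0$, in both cases $\frac12|\mathbb Eg|_1\le200\sum_i\Lambda_i$.

Each sample affects two coordinates. The inequalities of Hölder and Jensen thus give
$$\sum_i\Lambda_i\le N^{1/p}\,\mathbb E\Big(2\sum_b\|z-x_b\|^p\Big)^{1-1/p}\le2B\eta f(z)^{p-1}.$$
Now apply (1) and (2). ∎

**Claim 13.** *We have $\|z-t^*\|\le264\max(1,\eta)f^*$.*

*Proof.* We may assume $z\ne t^*$. Rescale and choose representatives so that $v=z-t^*$ has minimum $0$ and maximum $1$. Put $S=\{i:v_i>1/2\}$ and $\kappa=(11f^*)^p$. It suffices to prove $\kappa\ge\lambda/24$, so assume $\kappa\le1/10$.

Call a sample $x$ *near* if $\rho=\|x-t^*\|<1/4$, and *far* otherwise. A near sample has $j(z-x)\in S$, $i(z-x)\notin S$ and $\|z-x\|\ge3/4$. Define $U=0$ for near samples and
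$$U=1+\big(\tfrac43\|z-x\|\big)^{p-1}$$
for far samples. A far sample has $\|z-x\|\le5\rho$, so $U\le(4\rho)^p+(20\rho/3)^p\le(11\rho)^p$. Hence $\mathbb P(\text{far})\le\mathbb EU\le\kappa$.

Say that $x$ *touches* $i$ if $\xi_i(z-x)\ne0$. Let $n_i$ be the probability that $x$ is near and touches $i$, and let $u_i=\mathbb E[U;x\text{ touches }i]$. Then
$$\sum_{i\in S}n_i=\sum_{i\notin S}n_i\ge1-\kappa,\qquad\sum_iu_i\le2\kappa.\tag{5}$$

Among the batch samples touching $i$, let $A_i$ count the near ones and let $G_i$ be the sum of their values of $U$, near and far. Conditioning on one far sample at a time gives, when $n_i>0$,
$$\mathbb P(G_i\ge1+A_i)\le\mathbb E\frac{G_i}{1+A_i}=Bu_i\,\mathbb E\frac1{1+\mathrm{Bin}(B-1,n_i)}=\frac{u_i}{n_i}\,\mathbb P(A_i\ge1).\tag{6}$$

For $i\in S$, near samples contribute positively, so $g_i<0$ implies $G_i\ge1+A_i$. By (5), some $i\in S$ has $u_i/n_i\le3\kappa$. Thus $\theta\le3\kappa$.

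For $i\notin S$, the conditions $A_i\ge1$ and $G_i<1+A_i$ imply $g_i<0$. By (5), some $i\notin S$ has $n_i-2u_i\ge(1-5\kappa)/N\ge1/(2N)$. For this index, (6) gives $\theta\ge\frac12\mathbb P(A_i\ge1)\ge\lambda/8$. Therefore $\kappa\ge\lambda/24$. ∎

If $\eta\le1$, combine the two claims. If $\eta>1$, combine Claim 13 with (3). ∎

### 3.4 Matching Lower Bounds

**Theorem 14.** *There is an absolute constant $c>0$ with the following property. For all $N\ge3$, $B\ge1$ and $p\ge1$, there is a regular $\mu$ such that, for every initial point and all admissible step sizes, almost surely*
$$\liminf_mf(t_m)\ge\big(1+c(N/B)^{1/p}\big)f^*.$$
*There is also a finite dataset with this property.*

We use two constructions. For small batches, a few outliers have too much influence. For large batches, rare distant outliers have too little.

*Proof.* It suffices to find a regular $\mu$ all of whose rest points satisfy the bound. The finite case then follows, with $c$ halved, from Proposition 9(b) and the locally uniform convergence of the empirical objectives.

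Let $\omega$ be a noise vector with a radially symmetric Lipschitz density on $\mathcal H$, supported in $\{\|\omega\|\le1\}$. Exchanging $\omega_k$ and $\omega_l$ shows that, for $\varepsilon>0$,
$$y_k\le y_l\ \Longrightarrow\ \begin{cases}\mathbb P(i(y-\varepsilon\omega)=k)\ge\mathbb P(i(y-\varepsilon\omega)=l),\\ \mathbb P(j(y-\varepsilon\omega)=k)\le\mathbb P(j(y-\varepsilon\omega)=l).\end{cases}\tag{7}$$

**Claim 15.** *If $\eta\ge100$, some regular $\mu$ has $f(z)\ge(1+\eta/100)f^*$ at every rest point $z$.*

*Proof.* Here $N\ge100B$. Let $S=\{1,\dots,2B\}$ and $q=8B/N$, and let $\varepsilon<1/2$ be small. A sample is an outlier $\mathbf 1_S+\varepsilon\omega$ with probability $q$, and is $\varepsilon\omega$ otherwise.

Suppose $\|t\|\le1/2$, and let $k$ minimize $t_k$ over $S$. For an outlier $x$, we have $i(t-x)\in S$ and $j(t-x)\notin S$. By (7), a sample contributes negatively to coordinate $k$ with probability at least $q/(2B)$, and positively with probability at most $1/(2B)$.

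Fix an event of probability exactly $q/(2B)$ on which the contribution is negative. If exactly one sample lies in this event and none contributes positively, then $g_k<0$. Hence
$$F_k(t)\ge B\cdot\frac q{2B}\Big(1-\frac1B\Big)^{B-1}\ge\frac q{2e}>\frac BN.$$
A step raises at most $B$ coordinates, so $\sum_iF_i(t)\le B$. Thus $t$ is not a rest point.

Every rest point therefore satisfies $f(z)\ge(1-q)^{1/p}(1/2-\varepsilon)$, whereas $f(0)\le q^{1/p}+\varepsilon$. As $\varepsilon\to0$, the ratio of these bounds tends to at least $\eta/32$, which exceeds $1+\eta/100$. ∎

**Claim 16.** *For all $N,B,p$, some regular $\mu$ has $f(z)\ge(1+\min(1,\eta)/2400)f^*$ at every rest point $z$.*

*Proof.* Split the coordinates into $I$ and $J$ with $|I|=\lfloor N/2\rfloor\ge N/3$. Put
$$q=\frac{\lambda N}{200B}=\frac{\min(1,N/B)}{200},\qquad M=3q^{-1/p}.$$
With probability $q$, a sample is an *outlier* $(M-\frac16)\mathbf 1_I+\omega/6$. Otherwise it is an *inlier* $e_k-e_l+\omega/6$, where $(k,l)$ is a uniform ordered pair of distinct indices in $J$.

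We first show that every rest point has speed at least $\lambda/50$. Consider $y=-s\mathbf 1_I$ with $0\le s\le2$. For an inlier, the maximizing index of $y-x$ is $l$, and the minimizing index is either $k$ or in $I$. For an outlier, the minimizing index is in $I$ and the maximizing index is in $J$.

The probability $\beta$ of drawing an inlier with minimizing index in $I$ varies continuously from $0$ to $1-q$ with $s$. Choose $s$ so that $\beta=\lambda N/(50B)$. Coordinates $i\in I$ receive no positive contributions, so by symmetry
$$F_i(y)\ge1-(1-\beta/|I|)^B\ge\lambda/50.$$

For $j\in J$, define $X=\xi_j(-x)$ for inliers and $X=0$ for outliers. This variable is symmetric, and it is nonzero with probability $2(1-q)/|J|\ge1/N$. Given the absolute values of $B$ independent copies, not all zero, their sum is negative with probability at least $1/4$. Unconditionally, it is negative with probability at least $\lambda/8$.

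Now $\xi_j(y-x)=X$, unless $x$ is an outlier with maximizing index $j$, or an inlier with $j\in\{k,l\}$ and minimizing index in $I$. These exceptions have probability $(q+2\beta)/|J|$. Hence
$$F_j(y)\ge\frac\lambda8-\frac{B(q+2\beta)}{|J|}\ge\frac\lambda8-\frac{9\lambda}{100}\ge\frac\lambda{50}.$$
Lemma 8(c) gives the asserted speed.

Let $z$ be a rest point, and let $i$ maximize $z_i$ over $I$. By (7), the batch contains an outlier with minimizing index $i$ with probability at most $Bq/|I|\le3\lambda/200<\lambda/50$. So $i$ must be the minimizing index of $z-x$ for some inlier $x$. This forces $z_k-z_i\ge5/6$ for some $k\in J$. Every outlier is then at distance at least $M+1/2$ from $z$, and at most $M$ from $0$.

The inlier distribution is symmetric under negation. By convexity, its contribution to $f^p$ is smallest at $0$, where it equals some $A\le3^p=qM^p$. Therefore
$$\frac{f(z)^p}{f(0)^p}\ge\frac{A+q(M+1/2)^p}{A+qM^p}\ge\frac12+\frac12\Big(1+\frac1{2M}\Big)^p\ge\Big(1+\frac1{4M}\Big)^p.$$
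Finally, $1/(4M)=q^{1/p}/12\ge\min(1,\eta)/2400$. ∎

Use Claim 15 for $\eta\ge100$ and Claim 16 otherwise. ∎

### 3.5 Full Gradients

The deterministic algorithm of Talbut and Monod uses the whole dataset as its batch. For Fréchet means, it obeys the same law with $K$ in place of $B$.

Call a dataset *generic* if, for every $t$, at most $N-1$ of the vectors $t-x_k$ have two equal coordinates. This holds outside finitely many hyperplanes. Indeed, ties from $N$ different samples form a multigraph on the coordinates that contains a cycle, and the cycle imposes a nontrivial linear relation on the data.

**Theorem 17.** *Consider deterministic tropical descent for the Fréchet mean of $K\ge16N$ points, where $N\ge4$.*

*(a) For generic data, every initial point and admissible step sizes,*
$$\limsup_m f(t_m)\le\big(1+8\sqrt{N/K}\big)f^*.$$

*(b) For every $\bar a>0$, there are nonempty open sets of datasets and initial points such that, for all step sizes in $(0,\bar a]$, even adaptively chosen ones,*
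$$f(t_m)\ge\big(1+\tfrac1{100}\sqrt{N/K}\big)f^*\quad\text{for every }m.$$

*Proof.* Put $\eta=\sqrt{N/K}\le1/4$ and $g(t)=\frac1K\sum_k\xi(t-x_k)$, which is a subgradient of $f^2/2$.

(a) The proof of Lemma 4 still applies. By genericity and compactness, if $t,t'\in\mathcal B$ are close enough, at most $N-1$ samples change an extreme index between them. By Cauchy–Schwarz,
$$|g(t')-g(t)|_1\le4\eta f(t)+2\|t'-t\|.$$
Write $f=f(t_{m-1})$. By (1)–(3), $\frac12|g(t_{m-1})|_1\ge f\frac{f-f^*}{f+f^*}$. Also $\langle g(t_{m-1}),d_m\rangle=-\frac12|g(t_{m-1})|_1$. For large $m$, convexity now gives
$$\tfrac12f(t_m)^2-\tfrac12f^2\le a_m\langle g(t_m),d_m\rangle\le a_m\Big(-f\,\frac{f-f^*}{f+f^*}+2\eta f+a_m\Big).$$
Lemma 5(b), with no noise, yields $\limsup f(t_m)\le\frac{1+2\eta}{1-2\eta}f^*\le(1+8\eta)f^*$.

(b) Let $L=1/\eta\ge4$. Form $n=\lfloor N/4\rfloor\ge N/7$ disjoint blocks of coordinates $(i,i',j,j')$, the first being $(1,2,3,4)$. For each block, include the points
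$$3L(e_i+e_{i'}-e_j-e_{j'}),\qquad L(e_j-e_i),\qquad L(e_{j'}-e_{i'}).$$
For each leftover coordinate $l$, include both points $\pm(e_l-e_1)$. Fill the dataset with copies of $\pm(e_1-e_2)$, alternating the signs.

Perturb each point by at most a small $\delta$, and suppose $\|t_0\|\le\delta$ and $a_m\le\delta$. We show by induction that $\|t_m\|\le5\delta$.

In this region, a block contributes $-4L$ and $2L$ to $Kg$ on its pair $(i,i')$, and $-2L$ and $4L$ on its pair $(j,j')$. In each pair, the negative entry is at a coordinate where $t-x$ is smaller, $x$ being the block's first point. The remaining samples and all errors contribute at most $2+O(K\delta)<2L$ in absolute value.

Thus exactly one coordinate of each pair is raised, and beforehand it exceeds its partner by at most $\delta$. Differences within pairs stay at most $2\delta$. All pair means rise equally, so they stay within $\delta$ of each other. For a leftover coordinate, $|Kg_l-2(t_l-t_1)|\le2\delta$, which keeps $|t_l-t_1|\le2\delta$. This completes the induction.

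For the unperturbed data, let $I$ consist of the leftover coordinates and all coordinates $i,i'$. Moving from $0$ to $\mathbf 1_I$ changes the distances to each block's points from $(6L,2L,2L)$ to $(6L-1,2L+1,2L+1)$. All other distances remain $2$. So $Kf^2$ falls by $n(4L-3)\ge3nL\ge\frac37\eta K$, while $Kf(0)^2\le44nL^2+4K\le15K$.

It follows that $f(0)\ge(1+\eta/70)f^*$. Continuity gives the stated bound for small $\delta$, and scaling everything by $\bar a/\delta$ finishes the proof. ∎

## 4 Linear Regression

A small batch can miss the worst-fitted data point, so we measure progress on a minimax problem by the fraction of points fitted:
$$Q(t,r)=\tfrac1K\,\#\{k:h_k(t)\le r\}.$$
The proof below tracks $\max(t-t^*)$, the usual comparison quantity for value iteration.

**Theorem 18.** *For every minimax problem, batch size $B$, initial point and admissible step sequence,*
$$\frac1{s_n}\sum_{m\le n}a_m\,\mathbb E\big[Q(t_{m-1},f^*+a_m)^B\big]\ge\frac1N-\frac{\|t_0-t^*\|}{s_n}.$$
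*Almost surely, some limit point $z$ of the iterates satisfies*
$$Q(z,f^*)\ge N^{-1/B}\ge1-\frac{\log N}B.$$

*Proof.* Work in $\mathbb R^N$ and put $u=t-t^*$. If $i=i(t-x_k)$, then for every $j$,
$$(t-x_k)_j-(t-x_k)_i\le(t^*-x_k)_j-\min(t^*-x_k)+\max u-u_i.$$
Applying $\gamma$ gives $h_k(t)\le f^*+\max u-u_i$.

Let $E_m$ be the event that every loss in the $m$-th batch is at most $f^*+a_m$. Outside $E_m$, the raised coordinate satisfies $u_i+a_m<\max u$, so $\max u$ is unchanged. On $E_m$, it increases by at most $a_m$. The mean of $u$ always increases by $a_m/N$. Hence
$$\sum_{m\le n}a_m\mathbf 1_{E_m}\ge s_n/N-\|t_0-t^*\|.$$
The conditional probability of $E_m$ given the past is $Q(t_{m-1},f^*+a_m)^B$, which proves the first assertion.

By Lemma 5(a), replacing the indicators with their conditional probabilities changes the sum by $o(s_n)$ almost surely. Thus $\limsup Q(t_{m-1},f^*+a_m)\ge N^{-1/B}$. Pass to a subsequence attaining this upper limit, along which the iterates converge and the set of fitted points is constant. Its limit is the required $z$. ∎

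**Theorem 19.** *For all $N\ge3$, $B\ge1$ and rational $w\in(N^{-1/B},1)$, there is a linear regression dataset on which, for every initial point and all admissible step sizes, the iterates converge almost surely to a point $z$ with $Q(z,f^*)=w$. Every point not fitted has loss at least $2f^*$ at $z$.*

*Proof.* Put mass $w$ at $0$, and mass $(1-w)/(N-1)$ at each of $e_2,\dots,e_N$. Every loss at $-e_1/2$ equals $1/2$, so $f^*\le1/2$. At $t=0$, the sample $0$ has loss $0$ and all others have loss $1$. It remains to prove $t_m\to0$.

The coordinate sum diverges and $\|t_m\|$ is bounded, so every coordinate is raised infinitely often. The gap $t_i-\min t$ increases only when $i$ is raised. Just after such a step, it is at most $a_m$ for $i=1$, and at most $1+a_m$ otherwise.

Fix $\varepsilon>0$ and normalize $\min t=0$. Eventually $t_1\le\varepsilon$ and $\max t\le1+\varepsilon$. The loss of the sample $e_i$ then lies in $[1-t_i,\,1-t_i+2\varepsilon]$.

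Let $\ell$ be the raised coordinate. If the selected sample is $0$, then $t_\ell=0$. If it is $e_i$, then $t_\ell\le t_i\le t_k+2\varepsilon$ for every $e_k$ in the batch. With probability $1-w^B$ the batch contains a nonzero sample, and the first such sample is uniform on $e_2,\dots,e_N$. Writing $\bar t$ for the mean coordinate, we obtain
$$\mathbb E[t_\ell\mid t]-\bar t\le(1-w^B)\frac{N\bar t}{N-1}+2\varepsilon-\bar t=-\frac{Nw^B-1}{N-1}\,\bar t+2\varepsilon.$$
A step changes $V=\frac12|t-\bar t\mathbf 1|_2^2$ by at most $a_m(t_\ell-\bar t)+a_m^2/2$. Since $Nw^B>1$, $\bar t\ge\|t\|/N$ and $\varepsilon$ is arbitrary, Lemma 5(b) gives $V_m\to0$. ∎

**Remark 20.** For $B\ge2$, classical mini-batch gradient descent has no comparable guarantee. Take the data $\{e_1,e_2\}$, for which $f(-e_3)=0$. Start with $|t_1-t_2|<1$ and all other coordinates sufficiently large. With $u=t_1-t_2$, the two losses are $|1-u|$ and $|1+u|$, and every step is parallel to $e_1-e_2$. When $u\ne0$, the step points towards $u=0$ with probability at least $3/4$, and it always does so when $|u|>1$. Lemma 5(b) gives $u\to0$. Both losses tend to $1$, so the limit fits none of the data.

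## 5 Conclusion and Discussion

In the worst case, tropical descent needs batches linear in the dimension to approximate centrality statistics within a constant factor. Batches logarithmic in the dimension suffice for some limit point to fit most of the data in a regression problem. With one sample per step, the method computes the tropical median for every loss considered here. These results are consistent with the contrast between TSGD and SGD observed by Talbut and Monod. Theorem 17 is likewise consistent with their Fréchet mean experiments, where tropical descent is least accurate when $N/K$ is largest.

Three questions remain. First, Theorem 11 assumes a density, so it does not cover distributions supported on tree space, where ties can have positive probability. Second, Theorem 18 concerns weighted averages and some limit point, and we do not know whether every limit point satisfies its bound. Third, our analysis does not cover $p$-Wasserstein projections with $p<\infty$ and $B>1$, or momentum methods such as TrAdamax. It would be useful to know whether momentum can replace the large batches that Theorem 14 requires.
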